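\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Robustness and limit laws for profile-based optimal matchings in the Student/Project Allocation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{Student/Project Allocation problem} ({\sc spa}), $n$ students rank projects, and both projects and lecturers have capacities. \emph{Greedy} and \emph{generous maximum matchings} optimise first the size of a matching and then, lexicographically, its \emph{profile}, which counts the students assigned at each rank. These optima are fragile: one student can change the profile by order $n$, and no fixed rank weights approximate it on all instances.

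For a fixed number of ranks, we show that either of two kinds of randomness removes this fragility. First, take any instance and let a random set of students, of random size at most $\theta n$, withdraw. With probability $1-\eps$, rank weights that do not depend on $n$ then reproduce the exact optimal profile to within $\eps n$. Second, suppose that the lists are strict, of equal length, and drawn independently from a popularity distribution. Then the same holds without withdrawals, for all capacities and popularities, with exponentially small failure probability. For these random instances we deduce a law of large numbers. If a one-variable function describing the capacities and popularities converges, then the normalised profiles of exact greedy and generous maximum matchings converge to limits determined by a variational formula.
\end{abstract}

\section{Introduction}
Many university departments allocate projects through a central scheme. Each student submits a short ranked list, each project has a limited number of places, and each lecturer can supervise a limited number of students across all of her projects. Choosing an assignment under these constraints is the \emph{Student/Project Allocation problem} ({\sc spa}) \cite{AIM07,Man13}. We consider the version in which only students have preferences. Its optimal matchings can be computed efficiently. We ask what they look like in a large cohort, and whether they depend on a handful of students.

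\subsection{Profile-based optimality and large weights}
The \emph{profile} of a matching records, for each rank $r\le R$, how many students receive a project of rank $r$. Among matchings of maximum size, a \emph{greedy maximum matching} has as many first choices as possible, then as many second choices, and so on. A \emph{generous maximum matching} has as few $R$th choices as possible, then as few $(R-1)$th choices, and so on. A \emph{minimum cost maximum matching} minimises the sum of the ranks. Omitting the size requirement from the greedy criterion gives a \emph{rank-maximal matching}. Algorithms for these criteria appear in \cite{IKMMP06,HKMM16} and, for {\sc spa}, in the paper of Kwanashie, Irving, Manlove and Sng \cite{KIMS14}.

Kwanashie et al.\ designed their algorithms to avoid the weights, polynomial in the number $n$ of students and exponential in $R$, that a reduction to minimum cost flow uses. For rank-maximal matchings such weights are unnecessary, since any ratio above $2$ between consecutive rank weights suffices \cite{BKYY22}. When size comes first the situation is different. The only maximum matching in Figure \ref{fig} has profile $(1,n-1)$. If $s_1$ withdraws, the optimal profile becomes $(n-1,0)$. Any fixed weights $w_1>w_2>0$ also select $(n-1,0)$ once $n$ is large. So the lexicographic optimum is discontinuous, and fixed weights cannot even approximate it.

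\begin{figure}[t]
\centering\small
\begin{tabular}{l@{\qquad\qquad}l}
students' preferences: & lecturers' offerings:\\
$s_1: p_1$ & $l_1:\{p_1,\dots,p_n\}$\\
$s_i: p_{i-1}~~p_i\quad(2\le i\le n)$ & project capacities $1$, lecturer capacity $n$
\end{tabular}
\caption{A {\sc spa} instance in which one student determines the optimal profile}
\label{fig}
\end{figure}

\subsection{Optimal matchings in random instances}
The experiments in \cite[Section 6]{KIMS14} show no sign of this behaviour. On random instances with unequal project popularity, cost appears to grow in proportion to $n$, and each criterion is summarised by the percentage of students at each rank. To our knowledge it has not been proved that such percentages have limits for greedy or generous maximum matchings, even without lecturer capacities.

Much is known for a single objective. The limiting size of a maximum matching in a sparse random graph is determined in \cite{KS81,BLS13}, and with vertex capacities in \cite{Sal13}. Aldous \cite{Ald01} found the limit in the random assignment problem. Bounds on the minimum average rank under complete random lists appear in \cite{Par04,Nik22}. Figure \ref{fig} shows why results of this kind do not pass automatically to lexicographic objectives: the last few augmenting paths may rearrange the whole matching.

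The closest earlier work is that of Enriquez, Liu, M\'enard and Perchet \cite{ELMP26}. They maximise weight among maximum matchings in locally tree-like graphs with independent atomless edge weights. They prove convergence of the exact optimum under a subcriticality condition, which for Erd\H{o}s--R\'enyi graphs means average degree below $e$. Beyond that regime their matchings are only asymptotically maximum, and they conjecture that exactly maximum ones do as well. Our model is different and we do not settle that conjecture. We meet the same obstacle, however, and overcome it with any fixed number of priority levels and no subcriticality condition.

\subsection{Our contribution}
Throughout, $R$ is fixed. In Section \ref{defs} we call an instance \emph{robust} if a small sacrifice in the earlier objectives cannot buy a large gain in a later one. We show that on robust instances, weights independent of $n$ reproduce the optimal values to within $\eps n$.

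In Section \ref{arbitrary} we prove that \emph{every} instance, with or without ties, is robust with probability close to $1$ after a small random number of randomly chosen students withdraw (Theorem \ref{thmA}).

In Section \ref{random} we consider strict lists of length $R$ drawn independently from a popularity distribution. We prove that such instances are robust without any withdrawals, except with exponentially small probability, for all four criteria above (Theorem \ref{thmB}). The result is uniform over all capacities and popularities, so it also covers critical parameters. It implies that no small set of students can change the optimal values appreciably. The main step shows that all shortest ways of repairing nearly optimal matchings lie almost entirely in one forest.

In Section \ref{limits} we deduce a law of large numbers for the exact optima of these random instances (Theorem \ref{thmC}). Capacities and popularities enter only through one concave function of one variable, which is assumed to converge. Section \ref{conc} lists open problems.

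\section{Preliminary definitions}\label{defs}
An instance $I$ has $n$ students and finite sets of projects and lecturers. Project $p$ is offered by lecturer $l(p)$, and $P_l$ is the set of projects offered by $l$. Projects and lecturers have non-negative integer capacities $c(p)$ and $c(l)$. Each student has a list of \emph{entries}. An entry $a$ belongs to a student $s(a)$, names a project $p(a)$, and has a rank in $\{1,\dots,R\}$. Ties and repeated projects are allowed.

A set of entries is \emph{independent} if it respects all project and lecturer capacities. A \emph{matching} is an independent set with at most one entry per student. Its profile $\rho(M)\in\Z^R$ counts its entries of each rank, and for $w\in\Z^R$ we write $w(M)=w\cdot\rho(M)$. Unmarked norms are maximum norms.

The independent sets form a laminar matroid, so the greedy algorithm gives the following fact.
\begin{quote}
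(G) An independent set has maximum weight if and only if it has no entry of negative weight and, for each $t>0$, contains a basis of the set of entries of weight at least $t$.
\end{quote}

A \emph{criterion} is a sequence $(w^1,\dots,w^d)$ of vectors in $\Z^R$, and $\omega\ge1$ denotes a bound on their norms. Let $\F_0$ be the set of all matchings. For $k\ge1$, let $L_k$ be the maximum of $w^k$ over $\F_{k-1}$, and let $\F_k$ be the set of maximisers. The members of $\F_d$ are \emph{optimal}. With $\mathbf 1$ the all-ones vector and $\mathbf e_r$ the unit vectors, the four criteria above are
\[
\begin{array}{ll@{\qquad}ll}
\text{greedy:}&(\mathbf 1,\mathbf e_1,\dots,\mathbf e_{R-1}),&
\text{generous:}&(\mathbf 1,-\mathbf e_R,\dots,-\mathbf e_2),\\
\text{rank-maximal:}&(\mathbf e_1,\dots,\mathbf e_R),&
\text{minimum cost:}&(\mathbf 1,-(1,2,\dots,R)).
\end{array}
\]
For the first three, $L_1,\dots,L_d$ determine the whole profile. A criterion is \emph{standard} if each of its vectors, except possibly the last, is $\mathbf 1$ or $\pm\mathbf e_r$. All four are standard, as is the hybrid of the generous and greedy criteria suggested in \cite{KIMS14}.

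We call $I$ \emph{$(\eps,\delta)$-robust} if, for every $k\le d$ and every $N\in\F_0$,
\[
w^i(N)\ge L_i-\delta n\ \text{ for all } i<k
\quad\Longrightarrow\quad w^k(N)\le L_k+\eps n.
\]
A vector $w\in\Z^R$ is \emph{$\eps$-accurate} for $I$ if every $N\in\F_0$ that maximises $w$ satisfies $|w^k(N)-L_k|\le\eps n$ for all $k$. These definitions, and the next proposition, apply equally when $\F_0$ is any non-empty family of matchings. All tolerances lie in $(0,1)$.

\begin{proposition}\label{weights}
Given a criterion, a tolerance $\eps$ and a function $\delta:(0,1)\to(0,1)$, there are integers $C_1,\dots,C_d\ge d/\eps$ with the following property. The vector $\sum_kC_kw^k$ is $\eps$-accurate for every instance that is $(1/C_k,\delta(1/C_k))$-robust for all $k$.
\end{proposition}
\begin{proof}
Choose $C_d,\dots,C_1$, in this order, so that
\[
\tau_k:=\frac{d+2\omega\sum_{i>k}C_i}{C_k}\le\min\{\eps,\delta(1/C_{k+1}),\dots,\delta(1/C_d)\}.
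\]
Let $N$ have maximum weight and put $\Delta_k=(w^k(N)-L_k)/n$. Then $|\Delta_k|\le2\omega$, and comparison with an optimal matching gives $\sum_kC_k\Delta_k\ge0$. Suppose that $-\tau_i\le\Delta_i\le1/C_i$ for all $i<k$. Robustness gives $\Delta_k\le1/C_k$. Also $C_k\Delta_k\ge-(k-1)-2\omega\sum_{i>k}C_i$, so $\Delta_k\ge-\tau_k$. By induction, $|\Delta_k|\le\eps$ for all $k$.
\end{proof}

Now give each entry $a$ a \emph{value} $v(a)$, either in $\Z$ or in $\Z^d$ ordered lexicographically. Let $V(S)$ be the maximum value of a matching that uses only students in $S$. The \emph{marginal value} of $s\notin S$ is $u(s\mid S)=V(S+s)-V(S)$. For the assignment problem the following facts go back to Shapley \cite{Sha62} and Leonard \cite{Leo83}. We include a proof that covers lecturers.

\begin{lemma}\label{subs}
\begin{enumerate}
\item[(i)] If $S\subseteq S'$ and $s\notin S'$, then $0\le u(s\mid S')\le u(s\mid S)$.
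\item[(ii)] Let $M$ attain $V(S)$, and put $u_s=u(s\mid S-s)$ for $s\in S$. Then $u_s=0$ if $s$ is unmatched in $M$. Moreover $M$ maximises $\sum_{a\in X}(v(a)-u_{s(a)})$ over all independent sets $X$ of entries of students in $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Vectors can be encoded as integers in a sufficiently large base, so assume that values are integers. By network flow duality, $V(S)$ is the minimum of
\[
D_S(z)=\sum_lc(l)z_l+\sum_pc(p)(z_p-z_{l(p)})+\sum_{s\in S}b_s(z)
\]
subject to $0\le z_{l(p)}\le z_p$ and $z\ge0$, where $b_s(z)$ is the maximum of $0$ and the numbers $v(a)-z_{p(a)}$ with $s(a)=s$. The feasible set is closed under coordinatewise maximum $\vee$ and minimum $\wedge$. We have $b_s(z\wedge z')=\max\{b_s(z),b_s(z')\}$ and $b_s(z\vee z')\le\min\{b_s(z),b_s(z')\}$. Hence
\[
D_{S\cup S'}(z\vee z')+D_{S\cap S'}(z\wedge z')\le D_S(z)+D_{S'}(z')
\]
for any sets $S,S'$. So $V$ is submodular, which gives (i), and the minimisers of $D_S$ are closed under $\wedge$.

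Every minimiser of $D_S$ has $b_s\le u_s$, because $D_{S-s}\ge V(S-s)$. If all values of $s$ are lowered by $u_s$, the optimum becomes $V(S-s)$. A dual minimiser $z^s$ for the altered values therefore has $D_{S-s}(z^s)=V(S-s)$ and $b_s(z^s)\le u_s$. Since $D_S(z^s)\ge V(S)$, it minimises $D_S$ and has $b_s(z^s)=u_s$. Thus $z=\bigwedge_sz^s$ is a minimiser with $b_s(z)=u_s$ for all $s$. For independent $X$,
\[
\sum_{a\in X}(v(a)-u_{s(a)})\le\sum_{a\in X}z_{p(a)}\le D_\emptyset(z)=V(S)-\sum_{s\in S}u_s.
\]
Deleting a student unmatched in $M$ does not change $V(S)$, so such students have $u_s=0$. Hence $M$ attains the bound.
\end{proof}

\section{Arbitrary instances after random withdrawals}\label{arbitrary}
Fix any criterion and any instance. Give an entry of rank $r$ the value $(w^1_r,\dots,w^d_r)$. Put the students in a uniformly random order $s_1,\dots,s_n$ and let $S_m=\{s_1,\dots,s_m\}$. By Lemma \ref{subs}, the vectors
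\[
U_m=u(s_n\mid S_m)\qquad(0\le m<n)
\]
are lexicographically non-increasing in $m$. Their coordinates can have order $n$, as Figure \ref{fig} shows. We first prove that this is rare. A related phenomenon, that shortest augmenting paths are short on average as vertices arrive, is known for unweighted matchings \cite{BHR19}.

\begin{lemma}\label{tight}
For each $\eps$ there is a number $z$, depending only on $\eps$ and the criterion, such that $\Pr(\|U_m\|>z)\le\eps$ when $m$ is uniform on $\{0,\dots,n-1\}$ and independent of the order.
\end{lemma}
\begin{proof}
We prove this for the first $k$ coordinates by induction on $k$, the case $k=0$ being vacuous. Suppose that $z$ is an integer that works for $k$ and $\eps$. Put $\beta=\eps/(2(2z+1)^k)$ and $b=\lfloor\beta n\rfloor$. If $b=0$ then $\|U_m\|\le2\omega/\beta$, so assume $b\ge1$, whence $b\ge\beta n/2$.

Call $m$ \emph{steady} if $b\le m<n-b$ and $U_{m-b},\dots,U_{m+b}$ agree in their first $k$ coordinates. By monotonicity, each value of these coordinates occupies an interval of indices, and at most $2b$ indices in that interval are not steady. So with probability at least $1-2\eps$, the index $m$ is steady and the first $k$ coordinates of $U_m$ are bounded by $z$.

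Fix $m$ with $b\le m<n-b$, and fix $z'>0$. Let $T$ consist of those $s_i$, $m<i\le m+b$, for which $u(s_i\mid S_m)$ has coordinate $k+1$ at most $-z'$ and agrees with $u(s_i\mid S_{i-1})$ in its first $k$ coordinates. These two vectors have the joint law of $(U_m,U_{i-1})$. Therefore
\[
\E|T|\ge b\Pr\bigl(m\text{ is steady and }(U_m)_{k+1}\le-z'\bigr).
\]
Add the members of $T$ to $S_m$ in increasing order of index. The marginal value of $s_i$ lies between $u(s_i\mid S_{i-1})$ and $u(s_i\mid S_m)$, so its coordinate $k+1$ is at most $-z'$. Every coordinate of $V$ stays in $[-\omega n,\omega n]$. Hence $z'|T|\le2\omega n$, and the probability above is at most $4\omega/(\beta z')$.

For the other tail, let $T$ consist of those $s_i$, $m+1-b<i\le m+1$, for which $u(s_i\mid S_{m+1}-s_i)$ has coordinate $k+1$ at least $z'$ and agrees with $u(s_i\mid S_{i-1})$ in its first $k$ coordinates. These vectors again have the law of $(U_m,U_{i-1})$. Add the members of $T$ to $S_{m+1}\setminus T$ in increasing order. When $s_i$ is added, the current set lies between $S_{i-1}$ and $S_{m+1}-s_i$, so coordinate $k+1$ rises by at least $z'$. We obtain the same bound.

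Taking $z'=8\omega/(\beta\eps)$ bounds the first $k+1$ coordinates with probability at least $1-3\eps$. As $\eps$ was arbitrary, the induction is complete.
\end{proof}

We now compress the lexicographic order into a single scale, using a map that is monotone everywhere and additive on most of the marginal values. A \emph{random subinstance} is the instance on $S_{m+1}$, with $m$ uniform on $\{0,\dots,n-1\}$.

\begin{theorem}\label{thmA}
For every criterion and every $\eps$ there are $\delta>0$ and $w\in\Z^R$ such that the following holds for every {\sc spa} instance with ranks at most $R$. A random subinstance is $(\eps,\delta)$-robust with probability at least $1-\eps$, and $w$ is $\eps$-accurate for it with probability at least $1-\eps$.
\end{theorem}
\begin{proof}
For robustness it suffices to treat the implication with $k=d$, since we can apply the result to each initial segment of the criterion with tolerance $\eps/d$.

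Write $[x]_t$ for the point of $[-t,t]$ nearest to $x$. Put $C_d=1$. For positive integers $C_{d-1},\dots,C_1$ chosen below, define maps on $\Z^d$ by
\[
\phi_d(x)=x_d,\qquad\phi_k(x)=C_kx_k+[\phi_{k+1}(x)]_{C_k/2}.
\]
By downward induction, $\phi_k$ is odd, is non-decreasing in the lexicographic order of $(x_k,\dots,x_d)$, and satisfies $|\phi_k(x)-\phi_k(x')|\le\sum_{i\ge k}C_i|x_i-x'_i|$. Its failure to be additive is measured by
\[
\Delta_k(u)=\max_{\|v\|\le\omega}\Bigl|\phi_k(u)+\phi_k(v-u)-\sum_{i\ge k}C_iv_i\Bigr|.
\]
We have $\Delta_d=0$. If $(\|u\|+\omega)\sum_{i>k}C_i\le C_k/2$, the truncation in $\phi_k$ has no effect and $\Delta_k(u)=\Delta_{k+1}(u)$. In all cases $\Delta_k(u)\le2\omega\sum_{i>k}C_i$, and this bound does not involve $C_k$. So by Lemma \ref{tight} we can choose $C_{d-1},\dots,C_1$ in turn, independently of the instance, so that $\E\Delta_1(U_m)\le\eps^2/4$.

Let $S=S_{m+1}$, let $M$ be optimal for $S$, and define $u_s$ as in Lemma \ref{subs}. Put $\phi=\phi_1$, $\tilde w=\sum_kC_kw^k$ and $\Sigma=\sum_{s\in S}\Delta_1(u_s)$. Since $\phi$ is monotone and $\phi(0)=0$, Lemma \ref{subs}(ii) and (G) show that $M$ has maximum weight among independent sets for the weights $\phi(v(a)-u_{s(a)})$. Also $\phi(u_s)\ge0$, with equality if $s$ is unmatched in $M$. Hence every matching $N$ on $S$ satisfies
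\begin{align*}
\tilde w(N)&\le\sum_{s\in S}\phi(u_s)+\sum_{a\in N}\phi(v(a)-u_{s(a)})+\Sigma\\
&\le\sum_{s\in S}\phi(u_s)+\sum_{a\in M}\phi(v(a)-u_{s(a)})+\Sigma\ \le\ \tilde w(M)+2\Sigma.
\end{align*}
Given $m$, each $u_{s_i}$ has the law of $U_m$. By Markov's inequality, $2\Sigma\le\eps|S|/2$ with probability at least $1-\eps$. On this event, if $w^i(N)\ge w^i(M)-\delta|S|$ for all $i<d$, then
\[
w^d(N)-w^d(M)\le\Bigl(\eps/2+\delta\sum_{i<d}C_i\Bigr)|S|\le\eps|S|
\]
for small enough $\delta$. This proves robustness, with some function $\delta(\eps)$. Proposition \ref{weights} then supplies $w$, and the $d$ robustness conditions that it needs each fail with probability at most $\eps/d$.
\end{proof}

Only a small fraction of the students need withdraw. If the number withdrawing is uniform on $\{0,\dots,\lfloor\theta n\rfloor\}$, where $0<\theta<1$, we are conditioning on an event of probability at least $\theta$. So it suffices to apply the theorem with $\theta\eps$ in place of $\eps$.

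\section{Random instances without withdrawals}\label{random}
Fix any projects, lecturers and capacities, and any probability distribution $\pi$ on the projects. In a \emph{random instance}, each of the $n$ students has one entry of each rank $1,\dots,R$, and the projects of all entries are independent samples from $\pi$. Equivalently, we draw $R$ projects for each student and then assign their ranks by an independent uniform permutation. Lists without repetitions are treated at the end of the section.

Theorem \ref{thmA} allows some cohort sizes to be exceptional. We show that random instances have no exceptional sizes. An event holds \emph{with overwhelming probability} if it fails with probability at most $\kappa^{-1}\exp(-\kappa n)$, where $\kappa>0$ depends only on $R$, the criterion and the tolerances. No constant in this section depends on $\pi$ or on the capacities.

We use the network of \cite{KIMS14} with its source and sink merged into a \emph{hub} $o$. It has an arc $o\to s$ of capacity $1$ for each student, an arc $s(a)\to p(a)$ of capacity $1$ for each entry, and arcs $p\to l(p)$ and $l\to o$ of capacities $c(p)$ and $c(l)$. We omit projects that are on no list, and lecturers left without projects. The resulting network $G$ has at most $4Rn$ arcs and does not record ranks. Matchings correspond to its feasible integer circulations. Let $G^\circ$ be the undirected multigraph obtained by deleting the hub.

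The \emph{cycle rank} of a graph is the least number of edges whose deletion leaves a forest. Call $G$ \emph{$(\eps,\eta)$-sparse} if every subgraph of $G^\circ$ with at most $\eta n$ students in each component has cycle rank at most $\eps n$. The principle that small components of a sparse random graph are nearly trees is familiar; see \cite{JT08}. We need a version that allows very popular projects and lecturers.

\begin{lemma}\label{sparse}
For each $\eps$ there is $\eta>0$ such that $G$ is $(\eps,\eta)$-sparse with probability at least $1-2^{-n}$.
\end{lemma}
\begin{proof}
Choose $\gamma>0$ with $4^R\gamma^{\eps/2}\le1/2$, and put $\eta=\eps\gamma/(4R)$. Suppose that some subgraph violates sparseness. Contract each of its project--lecturer edges into the lecturer. These edges form a forest, so the cycle rank is unchanged. Every remaining edge is an entry, and joins its student either to its project or to that project's lecturer.

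Give project $p$ mass $\pi(p)$ and lecturer $l$ mass $\pi(P_l)$. The total mass is at most $2$. So at most $2/\gamma$ components have mass above $\gamma$, and they contain at most $2R\eta n/\gamma=\eps n/2$ edges. Choose spanning trees of the other components. More than $\eps n/2$ edges of these components lie outside the trees; call them \emph{surplus}.

Classify each of the $Rn$ entries as a tree edge to a project, a tree edge to a lecturer, a surplus edge, or none of these. Fix a classification and reveal the projects of the tree edges. This determines the trees. Each surplus entry must then name a project that lies in its student's tree or is offered by a lecturer in that tree. If the trees have mass at most $\gamma$, these events are independent and each has probability at most $\gamma$. Summing over classifications bounds the failure probability by $4^{Rn}\gamma^{\eps n/2}\le2^{-n}$.
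\end{proof}

A \emph{box} assigns to each arc of $G$ an interval with integer endpoints between $0$ and its capacity. We also use the word for the set of matchings that obey these bounds. The \emph{violation} of a matching $N$ is the sum, over all arcs, of the distance from the flow $N(a)$ to the interval of $a$. A \emph{repair} of $N$ is a matching $M$ in the box that minimises $\|N-M\|_1$.

A repair may be long even when the violation is small. The next lemma, which is deterministic, shows that long repairs have very little freedom.

\begin{lemma}\label{forest}
For all $\eps$ and $\eta$, every sufficiently small $\delta>0$ has the following property. If $G$ is $(\eps,\eta)$-sparse, then for every non-empty box there is a forest $T\subseteq G^\circ$ such that, whenever $N$ has violation at most $\delta n$ and $M$ is a repair of $N$,
\begin{enumerate}
\item[(i)] the sizes of $N$ and $M$ differ by at most $2\delta n$;
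\item[(ii)] $N-M$ is non-zero on at most $3\eps n$ arcs outside $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call such a pair $(N,M)$ \emph{admissible}. We regard a difference $A-A'$ of matchings as a directed multigraph with $|A(a)-A'(a)|$ copies of each arc $a$, reversed if the difference is negative. It has at most $8n$ arcs, and in-degree equals out-degree at every vertex.

\medskip\noindent{\bf Levels of a repair:}
Let $(N,M)$ be admissible. Consider the residual graph of $M$ with respect to the box. Give a residual arc length $-1$ if it occurs in $N-M$, and length $1$ otherwise. A negative cycle would give a matching in the box closer to $N$. So there is an integer potential $y$, which we call the \emph{level}, that increases along each residual arc by at most its length.

If $A$ is any matching of violation at most $\delta n$, then at most $\delta n$ arcs of $A-M$ are not residual. Call these \emph{exceptional}. Thus:
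\begin{enumerate}
\item[(a)] each non-exceptional arc of $A-M$ raises the level by at most $1$;
\item[(b)] each non-exceptional arc of $N-M$ lowers the level by at least $1$.
\end{enumerate}
In $N-M$, only exceptional arcs enter the set $\{y\ge t\}$, and every non-exceptional arc with tail at level $t$ leaves it. Therefore:
\begin{enumerate}
\item[(c)] at most $2\delta n$ arcs of $N-M$ have their tail at any given level.
\end{enumerate}
In particular at most $2\delta n$ arcs of $N-M$ leave the hub, and equally many enter it. This proves (i).

\medskip\noindent{\bf Covering all repairs:}
Choose admissible pairs $(N_1,M_1),(N_2,M_2),\dots$ for as long as possible, so that the support of each $N_j-M_j$ contains more than $\eps n$ arcs that lie in no earlier support. The process stops after $J\le4R/\eps$ pairs. Let $G^*$ be the union of their supports. Every admissible difference is non-zero on at most $\eps n$ arcs outside $G^*$.

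We will delete at most $\eps n$ arcs from $G^*$, including all those at the hub, so that every component containing an arc has at most $\eta n$ students. By sparseness, at most $\eps n$ further deletions then leave a forest $T$, and (ii) follows.

\medskip\noindent{\bf Cutting into bands:}
Fix $i\le J$ and use the levels of $(N_i,M_i)$. Let $D_i$ be the union, with multiplicities, of the $2J$ multigraphs $N_j-M_i$ and $M_j-M_i$. It has at most $16Jn$ arcs, of which at most $2J\delta n$ are exceptional. Every arc of $G^*$ occurs in $D_i$ in some direction.

Let $B$ be a large integer. For some residue class modulo $B$, at most $16Jn/B$ arcs of $D_i$ go from a level $t$ in that class to level $t+1$. Cutting after each such $t$ divides the range of levels into blocks of at most $B$ levels. Starting from these blocks, repeatedly merge two adjacent intervals that together contain at most $\eta n$ students. Call the final intervals \emph{bands}.

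Any two adjacent bands contain more than $\eta n$ students, so there are at most $2/\eta$ boundaries between bands. Call a band \emph{heavy} if it contains more than $\eta n$ students. There are at most $1/\eta$ heavy bands, and each is a single block.

Each boundary is crossed by $D_i$ equally often in the two directions. By (a), an arc crossing it upwards is exceptional or joins the two levels next to it. So the number of arcs of $D_i$ joining different bands is at most
\[
32Jn/B+8J\delta n/\eta.
\]
Delete these arcs from $G^*$. Delete also the arcs of $N_i-M_i$ that meet the hub or have their tail in a heavy band. By (c) there are at most $(4+2B/\eta)\delta n$ of them.

Do this for every $i$. As $J\le4R/\eps$, the total number of deletions is at most $\eps n$ if $B$ is large and then $\delta$ is small. A surviving arc belongs to some $N_i-M_i$, so it lies in a band for $i$ that is not heavy. No surviving arc leaves that band. Its component therefore has at most $\eta n$ students, as required.
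\end{proof}

A circulation is determined by its values outside a forest, so Lemma \ref{forest} leaves few possibilities for $N-M$. There are too few for any of them to be correlated with ranks that the box does not depend on. For $Y\subseteq\{1,\dots,R\}$, let $G_Y$ denote $G$ together with the identity of each student's entry of rank $r$, for every $r\in Y$.

\begin{lemma}\label{unbiased}
For each $\eps$ there is $\delta>0$ such that, for every $Y$ and every box whose bounds are determined by $G_Y$, the following holds with overwhelming probability. If $N$ has violation at most $\delta n$, $M$ is a repair of $N$, and $|\rho_r(N)-\rho_r(M)|\le\delta n$ for all $r\in Y$, then $\|\rho(N)-\rho(M)\|\le\eps n$.
\end{lemma}
\begin{proof}
Choose $\eps'>0$ so small that, for all $n$,
\[
\sum_{j\le3\eps'n}\binom{4Rn}{j}2^j\binom{8n}{j}\le\exp(\eps^2n/16).
\]
The left side bounds the number of integer vectors on the arcs of $G$ with at most $3\eps'n$ non-zero coordinates and $\ell_1$-norm at most $8n$. Apply Lemmas \ref{sparse} and \ref{forest} with $\eps'$, taking $\delta\le\eps/(2R+4)$. Condition on $G_Y$, and assume that $G$ is sparse and the box is non-empty. The differences $Z=N-M$ that satisfy the hypotheses now form a fixed set of size at most $\exp(\eps^2n/16)$.

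Fix such a $Z$ and a rank $r\notin Y$. Each student's entry of rank $r$ is uniform among her $R-|Y|$ unrevealed entries, independently of the other students. So $\rho_r(N)-\rho_r(M)$, which is the sum of $Z$ over the entries of rank $r$, is a sum of $n$ independent variables in $[-1,1]$. Its mean is
\[
\frac1{R-|Y|}\Bigl(|N|-|M|-\sum_{r'\in Y}\bigl(\rho_{r'}(N)-\rho_{r'}(M)\bigr)\Bigr).
\]
By Lemma \ref{forest}(i), this has absolute value at most $(R+2)\delta n\le\eps n/2$. By Hoeffding's inequality, the sum exceeds $\eps n$ in absolute value with probability at most $2\exp(-\eps^2n/8)$. A union bound over $Z$ and $r$ finishes the proof.
\end{proof}

We now repair a matching one objective at a time, revealing each rank only when the criterion first uses it.

\begin{lemma}\label{boxes}
For every standard criterion and every $\eps$ there is $\delta=\delta(\eps)>0$ such that, for any box $\F_0$ whose bounds are determined by $G$, with overwhelming probability $\F_0$ is empty or $(\eps,\delta)$-robust.
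\end{lemma}
\begin{proof}
Assume $\F_0\neq\emptyset$. For $k<d$, let $Y_k$ be the set of ranks $r$ such that $\pm\mathbf e_r$ occurs among $w^1,\dots,w^k$. We first represent $\F_k$ as a box determined by $G_{Y_k}$.

Suppose this has been done for $\F_{k-1}$. The optimality conditions for minimum cost circulations \cite[Chapter 9]{AMO93} give integer reduced weights $\bar w(a)$, and an endpoint $t(a)$ of the interval of each arc, such that
\[
L_k-w^k(A)=\sum_a|\bar w(a)|\,|A(a)-t(a)|\qquad\text{for all }A\in\F_{k-1}.
\]
These can be chosen as functions of $G_{Y_k}$. Shrinking the interval of $a$ to $\{t(a)\}$ whenever $\bar w(a)\ne0$ gives the box $\F_k$. With respect to it, every $A\in\F_{k-1}$ has violation at most $L_k-w^k(A)$.

We prove the following by induction on $k<d$.
\begin{quote}
$(*_k)$ For each $\eps$ there is $\delta>0$ such that, with overwhelming probability, every $N\in\F_0$ with $w^i(N)\ge L_i-\delta n$ for all $i\le k$ has its profile within $\eps n$ of the profile of a member of $\F_k$.
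\end{quote}
The case $k=0$ is trivial. For $k\ge1$, take $\delta_2$ from Lemma \ref{unbiased} for $\eps/2$. Take $\delta_1$ from $(*_{k-1})$ for $\eps_1=\min\{\eps/2,\delta_2/(2R)\}$, and put $\delta=\min\{\delta_1,\delta_2/2\}$.

Given $N$, we obtain $A\in\F_{k-1}$ with $\|\rho(N)-\rho(A)\|\le\eps_1n$. Then $w^k(A)\ge L_k-\delta_2n$, so $A$ has violation at most $\delta_2n$ with respect to $\F_k$. Let $M\in\F_k$ be a repair of $A$. The matchings $A$ and $M$ agree in $w^1,\dots,w^{k-1}$ and differ by at most $\delta_2n$ in $w^k$. So Lemma \ref{unbiased} applies with $Y=Y_k$ and gives $\|\rho(A)-\rho(M)\|\le\eps n/2$. This proves $(*_k)$.

Finally, a matching whose profile is within $\eps n/(R\omega)$ of that of a member of $\F_{k-1}$ has $w^k$-value at most $L_k+\eps n$. Hence $(*_0),\dots,(*_{d-1})$ imply robustness.
\end{proof}

Because the failure probability is exponentially small, we can also allow an adversary to alter a small fraction of the lists after seeing the instance.

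\begin{theorem}\label{thmB}
For every $R$, every standard criterion and every $\eps$ there are $\delta,\theta>0$ and $w\in\Z^R$ such that, for all capacities and all $\pi$, a random instance $I$ has the following properties with overwhelming probability.
\begin{enumerate}
\item[(i)] $I$ is $(\eps,\delta)$-robust.
\item[(ii)] The vector $w$ is $\eps$-accurate for $I$.
\item[(iii)] If $I'$ is obtained by adding, removing or changing the lists of at most $\theta n$ students, with all ranks at most $R$, then $|L_k(I')-L_k(I)|\le\eps n$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (i) and (ii) follow from Lemma \ref{boxes} and Proposition \ref{weights}.

For (iii), put $\eps_d=\eps/3$ and $\eps_{k-1}=\min\{\eps_k,\delta(\eps_k)\}/3$. Call a box \emph{near} if it arises from the box of all matchings by lowering upper bounds by at most $3\theta n$ in total. After numbering the arcs of $G$, near boxes are indexed by non-negative integer vectors of length $4Rn$ and sum at most $3\theta n$. There are $\exp(O(\theta\log(1/\theta))n)$ such vectors. So for small $\theta$, Lemma \ref{boxes} shows that with overwhelming probability all near boxes are $(\eps_k,\delta(\eps_k))$-robust for all $k$. We also require $3\omega\theta\le\eps_1$.

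Let $M$ and $M'$ be optimal in $I$ and $I'$, and let $M''$ be the part of $M'$ on the unchanged students. In $G$, close the arcs from the hub to the removed or changed students. Lower each project and lecturer capacity by the number of places taken by $M'\setminus M''$. This gives a near box $\mathcal B$. The matching $M''$ is optimal in $\mathcal B$, since any member of $\mathcal B$ can be combined with $M'\setminus M''$. Deleting at most $3\theta n$ entries from $M$ gives a matching $M^-\in\mathcal B$.

We claim that $|w^k(M)-w^k(M'')|\le2\eps_kn$ for all $k$. Suppose this holds for all $i<k$. Then in each of the first $k-1$ objectives, $M''$ is within $\delta(\eps_k)n$ of $M$, and $M^-$ is within $\delta(\eps_k)n$ of $M''$. Robustness of $I$ and of $\mathcal B$ gives
\[
w^k(M'')\le w^k(M)+\eps_kn,\qquad w^k(M^-)\le w^k(M'')+\eps_kn.
\]
As $w^k(M^-)\ge w^k(M)-\eps_1n$, the claim follows. Since $|w^k(M')-w^k(M'')|\le\eps_1n$, so does (iii).
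\end{proof}

Two extensions are immediate. Lecturer lower quotas define a box, so (i) and (ii) remain true under lower quotas, on the event that they can be met. Next, suppose that repeated projects on a list are redrawn until its $R$ projects are distinct. This changes an expected fraction of at most $R^2\max_p\pi(p)$ of the lists. If $\max_p\pi(p)\to0$, part (iii) shows that each $L_k$ changes by $o(n)$ in probability.

\section{Limiting profiles}\label{limits}
Consider a sequence of random instances with $n\to\infty$, in which the projects, lecturers, capacities and $\pi$ may all depend on $n$. Theorem \ref{thmB} reduces the lexicographic problems to problems with fixed weights. We solve the latter by interpolation, a method developed for sparse random graphs in \cite{BGT13} and elsewhere. The adaptive choice of path and the use of its Jacobian are due to Barbier and Macris \cite{BM19}, and the differential viewpoint follows Mourrat \cite{Mou21}.

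For $h\ge0$, let the $X_p$ be independent Poisson variables with means $nh\pi(p)$, and put
\[
g_n(h)=\frac1n\sum_l\E\min\Bigl\{c(l),\sum_{p\in P_l}\min\{c(p),X_p\}\Bigr\}.
\]
Thus $ng_n(h)$ is the expected matroid rank of a Poisson sample of entries. By submodularity of rank, $g_n$ is concave. It is also non-decreasing and $1$-Lipschitz. We assume that
\begin{equation}\label{conv}
g_n(h)\to g(h)\qquad\text{for }0\le h\le R.
\end{equation}
For example, this holds if there are finitely many types of lecturer, each with fixed capacities and fixed values of $n\pi(p)$, and the number of each type divided by $n$ converges.

Put $g^*(q)=\max_{0\le h\le R}(g(h)-qh)$, and define $g_n^*$ likewise. Fix a non-zero $w\in\Z_{\ge0}^R$ and let $W=\max_rw_r$. Let $\mathcal Q$ be the set of vectors with $0\le q_1\le\dots\le q_W\le1$, and set $q_y=0$ for $y\le0$. Define
\begin{equation}\label{sigma}
H(q)=\sum_{x=0}^{W-1}\Bigl(1-\prod_{r=1}^R(1-q_{w_r-x})\Bigr),\qquad
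\sigma(w)=\min_{q\in\mathcal Q}\Bigl\{H(q)+\sum_{y=1}^Wg^*(q_y)\Bigr\}.
\end{equation}
On $\mathcal Q$, the derivative
\begin{equation}\label{grad}
\frac{\partial H}{\partial q_y}=\sum_{r:\,w_r\ge y}\ \prod_{r'\ne r}(1-q_{w_{r'}-w_r+y})
\end{equation}
lies in $[0,R]$ and is non-increasing in $y$.

Give each entry of rank $r$ the value $w_r$. We gradually replace students by \emph{bidders}, that is, students with a single entry. For $0\le t\le1$ and $h_1\ge\dots\ge h_W\ge h_{W+1}=0$, put $\lambda_y=h_y-h_{y+1}$. The instance $I(t,h)$ has a Poisson number of ordinary students, with mean $nt$. For each $y$ it also has a Poisson number of bidders of value $y$, with mean $n\lambda_y$. All these numbers are independent, and all projects are independent samples from $\pi$. Let $V$ be the optimal value and $\Phi(t,h)=\E V/n$.

The \emph{price} of a project is the loss in $V$ caused by reserving one place on it, and with its lecturer, capped at $W$. The price is $W$ if no place exists. A new student with values at most $W$ has marginal value $\max_a(v(a)-\mathrm{price}(p(a)))^+$. Define a random vector $Q\in\mathcal Q$ by $Q_y=\pi\{p:\mathrm{price}(p)<y\}$, and let $\bar Q=\E Q$. Both $\Phi$ and $\bar Q$ are smooth in $(t,h)$.

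We use three standard facts about a function $F$ of a finite Poisson process \cite[Chapters 18--20]{LP18}.
\begin{itemize}
\item The derivative of $\E F$ in the mean number of points of a given kind is the expected change in $F$ when one such point is added.
\item If adding a point changes $F$ by at most $W$, then $\mathrm{Var}\,F$ is at most $W^2$ times the mean number of points.
\item Bounded increasing functions are non-negatively correlated (the Harris--FKG inequality).
\end{itemize}

\begin{lemma}\label{pde}
\begin{enumerate}
\item[(i)] $\partial\Phi/\partial t=\E H(Q)$, $\ \partial\Phi/\partial h_y=\bar Q_y$, and $\Phi(0,h)=\sum_yg_n(h_y)$.
\item[(ii)] $\E H(Q)\le H(\bar Q)$ and $\partial\bar Q_y/\partial h_y\le0$.
\item[(iii)] Uniformly in $t$, $\ \int_{[0,R+1]^W}\E\|Q-\bar Q\|_1\,d\lambda=O(n^{-1/4})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given the instance, a new ordinary student has marginal value above $x$ with probability $1-\prod_r(1-Q_{w_r-x})$. Her expected marginal value is therefore $H(Q)$. For a bidder of value $y$ it is $\Gamma_y=Q_1+\dots+Q_y$. Increasing $h_y$ alone increases $\lambda_y$ and, if $y>1$, decreases $\lambda_{y-1}$. This gives both derivatives. When $t=0$, every independent set is a matching. By (G), $V$ is then the sum over $y$ of the matroid rank of the entries of value at least $y$.

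(ii) The price of $p$ is $W-u(s'\mid S)$, where $S$ is the current set of students and $s'$ bids $W$ for $p$. By Lemma \ref{subs}(i), prices do not fall when students are added. So each $1-Q_y$ is non-negative and increasing, and the Harris--FKG inequality gives the first claim.

For the second, it suffices to show that prices do not fall when a bid is raised. Let $s$ bid $v$ for a project whose price is $z$ given $S$, and $z'\ge z$ given $S+s'$. Adding $s$ and $s'$ in the two possible orders shows that
\[
u(s'\mid S+s)=u(s'\mid S)+(v-z')^+-(v-z)^+.
\]
This is non-increasing in $v$, as required.

(iii) Fix $y$ and put $\tau=n^{-1/4}$. Let $V^+$ be the optimum after adding a Poisson number, of mean $\tau n$, of further bidders of value $y$. Put
\[
D=\frac{\E[V^+\mid I(t,h)]-V}{\tau n}.
\]
By Lemma \ref{subs}(i), $D\le\Gamma_y$, and $\E D$ is at least the value of $\E\Gamma_y$ at $\lambda_y+\tau$. As $0\le\E\Gamma_y\le W$, the integral of $\E(\Gamma_y-D)$ over $\lambda_y\in[0,R+1]$ is at most $W\tau$. The variance bound gives $\E|D-\E D|=O(1/(\tau\sqrt n))$. Finally,
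\[
\E|\Gamma_y-\E\Gamma_y|\le\E|D-\E D|+2\E(\Gamma_y-D).
\]
Integrating, and using $Q_y=\Gamma_y-\Gamma_{y-1}$, proves (iii).
\end{proof}

\begin{lemma}\label{scalar}
Under \eqref{conv}, $\max_Mw(M)/n\to\sigma(w)$ in probability.
\end{lemma}
\begin{proof}
One student changes the optimum by at most $W$. So replacing $n$ students by a Poisson number of mean $n$ changes it by $O(\sqrt n)$ in $L^1$. By the variance bound, it suffices to prove $\Phi(1,0)\to\sigma(w)$. The functions $g_n$ are $1$-Lipschitz, so $g_n^*\to g^*$ uniformly. Along any path $h(t)$, Lemma \ref{pde}(i) gives
\begin{equation}\label{path}
\Phi(1,h(0))=\sum_yg_n(h_y(1))+\int_0^1\bigl(\E H(Q)-h'(t)\cdot\bar Q\bigr)\,dt,
\end{equation}
where $Q$ refers to $I(1-t,h(t))$. We define two paths by differential equations. In each, the right side is smooth, has coordinates in $[0,R]$, and is non-increasing in $y$. Hence the solution exists on $[0,1]$ and keeps $\lambda\ge0$.

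\medskip\noindent{\bf Upper bound:}
Fix $q\in\mathcal Q$. Let $h(0)=0$ and $h'=\int_0^1\nabla H(q+\xi(\bar Q-q))\,d\xi$, which is permitted by \eqref{grad}. Then $H(\bar Q)-h'\cdot\bar Q=H(q)-h'\cdot q$. By Lemma \ref{pde}(ii) and \eqref{path},
\[
\Phi(1,0)\le H(q)+\sum_y\bigl(g_n(h_y(1))-q_yh_y(1)\bigr)\le H(q)+\sum_yg_n^*(q_y).
\]

\medskip\noindent{\bf Lower bound:}
Fix $\gamma\in(0,1)$. For real $q$, the least maximiser of $g_n(h)-qh$ on $[0,R]$ is non-increasing in $q$. Convolving it with a smooth probability density on $[-\gamma,\gamma]$ gives a smooth non-increasing function $\beta$ with values in $[0,R]$. Since $g_n$ is concave and $g_n^*$ is $R$-Lipschitz,
\[
g_n(\beta(q))-q\beta(q)\ge g_n^*(q)-2R\gamma.
\]
Let $h_y'=\beta(\bar Q_y)$, and choose the initial $\lambda$ uniformly from $[0,\gamma]^W$. By Lemma \ref{pde}(ii), this vector field has non-negative divergence. Its flow is injective and, by Liouville's formula, has Jacobian at least $1$. The change of variables between $h$ and $\lambda$ preserves volume. So at every time $\lambda$ lies in $[0,R+1]^W$ and has density at most $\gamma^{-W}$.

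Monotonicity of $g_n$ and Jensen's inequality give $g_n(h_y(1))\ge\int_0^1g_n(\beta(\bar Q_y))\,dt$. Also $\E H(Q)\ge H(\bar Q)-R\,\E\|Q-\bar Q\|_1$ by \eqref{grad}, and $\Phi(1,h(0))\le\Phi(1,0)+W^2\gamma$. Substitute these into \eqref{path}, average over the initial point, and apply Lemma \ref{pde}(iii). We obtain
\[
\Phi(1,0)\ge\min_{q\in\mathcal Q}\Bigl\{H(q)+\sum_yg_n^*(q_y)\Bigr\}-(W^2+2RW)\gamma-O(\gamma^{-W}n^{-1/4}).
\]
Let $n\to\infty$ and then $\gamma\to0$.
\end{proof}

Formula \eqref{sigma} thus describes the limiting region of attainable profiles,
\[
K=\{x\in\mathbb R_{\ge0}^R:\ w\cdot x\le\sigma(w)\text{ for all non-zero }w\in\Z_{\ge0}^R\}.
\]
Convergence of the region alone does not locate the exact lexicographic optimum. In Figure \ref{fig} the region converges to the triangle $x_1+x_2\le1$, whose greedy point is $(1,0)$, while the normalised greedy profile tends to $(0,1)$. Robustness is what rules this out.

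\begin{theorem}\label{thmC}
Fix $R$ and a standard criterion, and consider random instances satisfying \eqref{conv}. Let $(\ell_1,\dots,\ell_d)$ be the lexicographic maximum of $(w^1\cdot x,\dots,w^d\cdot x)$ over $x\in K$. Then $L_k/n\to\ell_k$ in probability for every $k$.

In particular, after division by $n$, the profile of a greedy maximum matching, the profile of a generous maximum matching and the cost of a minimum cost maximum matching converge in probability to limits that depend only on $R$ and $g$. If $\max_p\pi(p)\to0$, the same limits hold for lists drawn without repetition.
\end{theorem}
\begin{proof}
Let $K_n$ be the convex hull of the vectors $\rho(M)/n$. Subsets of matchings are matchings, so the support function of $K_n$ at any vector equals its value at the positive part of that vector. These support functions are homogeneous and uniformly Lipschitz. By Lemma \ref{scalar} they converge in probability at every integer vector, and hence uniformly on the unit sphere. Therefore $K_n\to K$ in probability in Hausdorff distance.

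The lexicographic maximum is attained on a face of $K$, so it is attained at an extreme point $x$ of $K$. There are matchings $N_n$ with $\rho(N_n)/n\to x$ in probability. Otherwise, Carath\'eodory's theorem and compactness would express $x$ as a convex combination of points of $K$ bounded away from $x$.

Suppose that $L_i/n\to\ell_i$ for all $i<k$, and fix $\eps$. The normalised profile of an optimal matching approaches $K$, and its first $k-1$ objectives approach $\ell_1,\dots,\ell_{k-1}$. By compactness, $L_k/n\le\ell_k+\eps$ with probability tending to $1$. On the other hand, $w^i(N_n)=L_i+o(n)$ in probability for $i<k$. Theorem \ref{thmB}(i) then gives $L_k\ge w^k(N_n)-\eps n\ge(\ell_k-2\eps)n$ with probability tending to $1$. This completes the induction on $k$. The last assertion follows from the remark after Theorem \ref{thmB}.
\end{proof}

\section{Conclusion}\label{conc}
For a fixed number of ranks, we have shown that the discontinuity of profile-based optimality disappears after random withdrawals from any instance, and is absent from random instances with strict lists of equal length. For those random instances we determined the limits of the exact greedy and generous profiles. Several questions remain.
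\begin{enumerate}
\item How large must $\eps$-accurate weights be? Ours do not depend on $n$, but they grow very quickly with $R$ and $1/\eps$. They also give only an approximate profile, so they do not replace the exact algorithms of \cite{KIMS14}.
\item Does Theorem \ref{thmB} hold with ties or with lists of different lengths? Theorem \ref{thmA} allows both, but Lemma \ref{unbiased} uses the fact that all students have the same set of unrevealed ranks.
\item What happens when $R$ grows with $n$? This includes the behaviour of the worst rank assigned, which may depend on $o(n)$ students and is not determined by the limiting profile.
\end{enumerate}

\end{document}
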